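# TARGET FIDELITY WITHOUT NUMERICAL FIDELITY: DATA REWEIGHTING CANCELS DISCRETIZATION AND SCORE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score error and discretization error can cancel in a diffusion sampler. We prove that this cancellation can be produced for every compactly supported target by changing only the weights of the training data. The denoising objective and the first-order Euler (DDIM) sampler stay the same. Weights within 1% of uniform give $W_2$ error $\varepsilon$ with $O(d^2\log^4(2d/\varepsilon))$ score evaluations. Without reweighting, even exact scores can require $\Omega(\varepsilon^{-2})$ evaluations on every grid. The weights also cancel learning error: a learner that depends continuously on them needs only inverse-polylogarithmic $C^1$ accuracy near the noised data. Under a Lipschitz condition and at a larger polylogarithmic budget, an explicit retraining iteration finds the weights geometrically fast. We also show that every explicit solver, on every grid, has a reweighting that makes it exact after one terminal posterior draw. No smoothness, density or convexity of the target is assumed.

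## 1 INTRODUCTION

A probability-flow sampler learns a score and then integrates it with finitely many evaluations (NFE). Convergence bounds add the errors of the two stages, so they require both to be smaller than the desired accuracy. Anonymous (2027) show that the errors are signed, and that Euler can be closer to the target than the more accurate Heun method. Their Proposition 9 makes the cancellation perfect for a one-dimensional Gaussian, using a hand-designed score perturbation. We ask whether denoising training can be made to produce such cancellation for arbitrary data.

Let $P$ be the target and $Q$ the law used for training. Write $\widehat P(Q)$ for the law generated by training on $Q$ and running a fixed sampler. Define the signed measures

$$B:=Q-P,\qquad E(Q):=\widehat P(Q)-Q. \tag{1}$$

Here $B$ is a deliberate bias, and $E(Q)$ contains the learning and discretization errors. Perfect cancellation, $B=-E(Q)$, is the equation

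$$\boxed{Q+E(Q)=P.} \tag{2}$$

The unknown must remain a probability measure. It enters $E$ through the whole trajectory, which can be very sensitive near boundaries between modes. We solve Equation 2 up to the error of the final denoising step.

The results are as follows.

- **Nearly uniform weights cancel both errors.** Euler reaches target error $\varepsilon$ although its relative step size and its score error are only inverse-polylogarithmic in $1/\varepsilon$. For Lipschitz learners, the weights are the fixed point of an explicit contraction (Theorem 1 and Corollary 2).
- **Every explicit solver admits exact cancellation.** With a terminal posterior draw, Equation 2 has an exact solution at every budget (Theorem 3). On coarse dyadic grids, ordinary Euler then has target error exponentially small in the NFE (Theorem 4).
- **The gain comes from cancellation.** For a two-point target, unweighted Euler and the exact flow of the reweighted score both have polynomially large error (Proposition 5).

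The weights depend on the sampler and its budget. All proofs are in the appendix.

## 2 Related Work and Scope

**Signed errors.** Besides the Gaussian cancellation, Anonymous (2027) prove a one-dimensional Euler–Heun reversal for fields held fixed as the budget grows. They do not require those fields to be the scores of a single forward process. With exact learning, ours are. Jiao et al. (2025) show that two first-order discretizations have opposite leading defects. Obzherin & Khrulkov (2026) correct finite steps with marginal-preserving fields and characterize what is reachable for affine laws.

**High-accuracy sampling.** Li et al. (2024) prove that $\widetilde O(d/\varepsilon)$ first-order deterministic steps suffice in total variation. Chen et al. (2026) obtain polylogarithmic dependence on $1/\varepsilon$ with a different sampler. Both take the score as given and need its error to scale with $\varepsilon$. Distillation reduces the NFE by changing the regression target (Salimans & Ho, 2022). Table 1 lists what each of the closest results changes. The guarantees are not interchangeable, since we allow retraining and use a stronger norm for score error.

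Table 1: The closest statements.

| Result | What is changed | Conclusion |
|---|---|---|
| Anonymous (2027), Prop. 9 | Score, by hand | Exact Euler or Heun for a 1D Gaussian |
| Li et al. (2024) | Nothing | $\widetilde O(d/\varepsilon)$ steps; score errors enter additively |
| Chen et al. (2026) | Sampler | Polylogarithmic steps from $\widetilde O(\varepsilon)$-accurate scores |
| Corollary 2 here | Data weights, by at most 1% | Polylogarithmic Euler steps from inverse-polylogarithmically accurate scores |

**Fixed-point corrections.** Modifying an input to compensate for a solver is the idea behind defect correction (Stetter, 1978) and modifying integrators (Chartier et al., 2007). Our update has the form of iterative Boltzmann inversion (Reith et al., 2003) and of the iteration for Schrödinger's system (Fortet, 1940). Georgiou & Pavon (2015) study that system by contraction and fixed-point arguments. If the terminal state does not depend on $Q$, Theorem 3 reduces to it, and the output is the entropic map of Pooladian & Niles-Weed (2021). Here the terminal state moves with the unknown weights. Data reweighting also drives AdaGAN (Tolstikhin et al., 2017), which returns a mixture of generators.

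**Proof tools.** Tracking a density ratio along Euler trajectories follows Li et al. (2024). Bounding posterior moments by the log-density is standard in empirical Bayes analysis (Jiang & Zhang, 2009). The main new estimate shows that the ratio has a small Lipschitz constant as a function of the training weights.

## 3 Setup: The Training Law Is a Control

### 3.1 Probability flow and Euler sampling

Let $P$ have support $\mathcal S$ in the closed unit ball of $\mathbb R^d$. Other radii follow by scaling. For a law $Q$ on $\mathcal S$ and $s\ge0$, let $q^Q_s$ be the density of $sY+Z$, where $Y\sim Q$ and $Z\sim\mathcal N(0,I)$ are independent. Then $q_s^Q=(2\pi)^{-d/2}e^{-\Lambda_s^Q}$, with

$$\Lambda^Q_s(u)=-\log\int e^{-|u-sy|^2/2}\,Q(\mathrm dy)\ge0. \tag{3}$$

Write $\pi^Q_{s,u}$ for the law of $Y$ given $sY+Z=u$. Its mean $m^Q_s(u)$ is the exact denoiser, and its covariance is $\Sigma^Q_s(u)$. The score is $s\,m_s^Q(u)-u$. The probability flow $\mathrm du/\mathrm ds=m_s^Q(u)$ has marginals $q_s^Q$ and generates $Q$ as $s\to\infty$.

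Fix $T\ge1$ and an integer $K\ge1$, and set

$$\eta=e^{T/K}-1,\qquad s_k=(1+\eta)^k-1,\qquad h_k=s_{k+1}-s_k=\eta(1+s_k). \tag{4}$$

Given denoisers $\widehat m_k$, the sampler is

$$U_0\sim\mathcal N(0,I),\qquad U_{k+1}=U_k+h_k\widehat m_k(U_k),\qquad X=\Pi\big(\widehat m_K(U_K)\big), \tag{5}$$

where $\Pi$ projects onto the unit ball. It uses $M=K+1$ evaluations, and its last noise level $1/s_K$ is about $e^{-T}$. Equation 5 is DDIM (Song et al., 2021) with the state divided by its noise scale. It is also Euler's method for rectified flow.

### 3.2 Learners

Let $\mathcal F=\{f\in C(\mathcal S):\|f\|_\infty\le1\}$ and $Q_f\propto e^fP$. A *learner* assigns measurable denoisers $\widehat m^f_0,\dots,\widehat m_K^f$ to each $f\in\mathcal F$. Write $\widehat P_f$ for the resulting law of $X$. The residual

$$r_k^f=(1+s_k)\big(\widehat m_k^f-m^{Q_f}_{s_k}\big)$$

is essentially the score error, which equals $\frac{s_k}{1+s_k}r_k^f$.

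Let $N$ be the least number of Borel sets of diameter at most $e^{-T}$ that partition $\mathcal S$. A volume bound gives $N\le(5e^T)^d$. Put

$$L=2d+\log N+4\log M+8T+8,\qquad \Omega_k=\{u:\Lambda^P_{s_k}(u)<5L\}. \tag{6}$$

We use two conditions with accuracy parameter $\xi\ge0$. Matrix norms are operator norms unless marked otherwise.

**(A1) Accuracy and continuity.** On $\Omega_k$, the residual is $C^1$ and $|r^f_k|+\|\nabla r^f_k\|\le\xi$. The map $f\mapsto(r_k^f,\nabla r_k^f)$ is continuous for locally uniform convergence on $\Omega_k$.

**(A2) Lipschitz response.** For $u,v\in\Omega_k$ and $f,g\in\mathcal F$,

$$|r_k^f(u)-r_k^g(v)|+\|\nabla r_k^f(u)-\nabla r_k^g(v)\|\le\xi\big(|u-v|+\|f-g\|_\infty\big).$$

Nothing is assumed outside $\Omega_k$, and residuals need not be gradients. Exact minimization of the weighted denoising loss satisfies both conditions with $\xi=0$. A fixed residual with small $C^2$ norm also satisfies both.

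### 3.3 The reweighting map

Discard every trajectory with $\Lambda^P_{s_k}(U_k)>3L$ for some $k$. Let $\widehat q^f$ be the unnormalized density of the surviving states $U_K$. Its existence is part of Theorem 1. Define

$$\mathcal G=\{\Lambda^P_{s_K}\le2L\},\qquad R^f=\begin{cases}\widehat q^f/q^{Q_f}_{s_K}&\text{on }\mathcal G,\\ 1&\text{elsewhere,}\end{cases}\qquad \mathcal Tf(y)=-\log\mathbb E\,R^f(s_Ky+Z). \tag{7}$$

Thus $\mathcal T$ gives a low weight to a training point whose noisy copies the sampler overproduces. Trajectories are discarded only to compute this update. Sampling always uses Equation 5.

## 4 Cancellation for Every Target

### 4.1 Nearly uniform weights cancel learning and discretization error

**Theorem 1** (Cancellation by reweighting)**.** *There is a universal constant $C_0$ with the following property. Let $P$ be any law on the unit ball, let the learner satisfy (A1), and put*

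$$\beta=C_0\,TL\Big(\frac{TL}{K}+\xi\Big),\qquad \kappa=TL\,\beta. \tag{8}$$

*(i) If $\beta\le1/2$, then $\mathcal T$ has a fixed point $f\in\mathcal F$. It satisfies $\|f\|_\infty\le\beta$ and*

$$W_2(\widehat P_f,P)\le4\sqrt L\,e^{-T}. \tag{9}$$

*(ii) If also (A2) holds and $\kappa\le1/2$, then $\mathcal T$ is a $\kappa$-contraction of $\mathcal F$, so the fixed point is unique. Let $f_0=0$ and let $f_{j+1}\in C(\mathcal S)$ satisfy $\|f_{j+1}-\mathcal Tf_j\|_\infty\le\delta\le1/2$. Then $\|f_j\|_\infty\le\beta+\delta$ and*

$$W_2(\widehat P_{f_j},P)\le4\sqrt L\,e^{-T}+3\sqrt{\beta\kappa^j+3\delta}. \tag{10}$$

Equation 9 has no term proportional to the step size or to the score error. Those two quantities govern the size of the weights instead.

**Corollary 2** (Euler as a high-accuracy sampler)**.** *Let $\varepsilon\in(0,1/2)$ and $H=d\log^2(2d/\varepsilon)$. There are universal constants $C,c>0$ such that the following hold for every $P$ on the unit ball.*

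*(i) There is a grid with $M\le CH^2$ on which every learner satisfying (A1) with $\xi\le c/H$ has weights with*

$$0.99\le\frac{\mathrm dQ_f}{\mathrm dP}\le1.01,\qquad W_2(\widehat P_f,P)\le\varepsilon.$$

*(ii) There is a grid with $M\le CH^3$ on which, under (A1) and (A2) with $\xi\le c/H^2$, at most $C\log(1/\varepsilon)$ rounds of $f\leftarrow\mathcal Tf$ from $f=0$ produce such weights.*

*The grids depend only on $d$ and $\varepsilon$.*

When $P$ is a training set of $n$ points, the update needs no further data. The density $q^{Q_f}_{s_K}$ is an explicit mixture, and $\widehat q^f$ follows by inverting the Euler steps. The proof gives $|\log R^f|\le1/2$. By Hoeffding's inequality, $O(\delta^{-2}\log n)$ draws of $Z$ per point then give accuracy $\delta$ in a round with high probability.

### 4.2 Every solver and every budget

We now use exact denoisers and allow large weights. An *explicit sampler* makes finitely many denoiser calls at fixed noise levels. Each query point, and the terminal state $U$, is a fixed linear combination of Gaussian inputs and earlier denoiser values. This covers Euler in any time variable, Heun, explicit Runge–Kutta and multistep methods, and DDPM. Write $\nu_Q$ for the law of $U$ when the denoisers are those of $Q$.

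**Theorem 3** (Exact cancellation)**.** *Fix any $P$ on the unit ball, any explicit sampler, and a terminal level $s>0$. There is a law $Q$, with a continuous positive density with respect to $P$, such that*

$$U\sim\nu_Q,\quad Y\sim\pi^Q_{s,U}\qquad\Longrightarrow\qquad Y\sim P. \tag{11}$$

*Moreover $\mathrm{TV}(Q,P)\le\mathrm{TV}(q_s^Q,\nu_Q)$. The usual output $X=m_s^Q(U)$ satisfies*

$$W_2^2(\mathcal L(X),P)\le\mathbb E\operatorname{tr}\Sigma_s^Q(U). \tag{12}$$

*If the last step adds independent noise $\mathcal N(0,\omega^2I)$, the right side is at most $\sqrt d/(\omega s)$.*

So the required reweighting is never larger, in total variation, than the sampler's own error on $Q$. For a deterministic sampler, Equation 12 needs more work, because $U$ might concentrate between modes. A volume argument controls this for Euler at budgets linear in $d$.

**Theorem 4** (Coarse Euler grids)**.** *Use Equations 4 and 5 with exact denoisers and $\eta\le1$. For every $P$ on the unit ball, the reweighting of Theorem 3 gives*

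$$W_2(\mathcal L(X),P)\le2\sqrt{K/T}\,\exp\Big\{-T\big(1-15\sqrt{d/K}\big)\Big\}. \tag{13}$$

*On the grid $s_k=2^k-1$ with $K\ge2$, the error is at most $3\cdot2^{-K+15\sqrt{dK}}$.*

### 4.3 Both errors remain large

**Proposition 5** (Separation)**.** *Let $P_p=p\delta_1+(1-p)\delta_{-1}$. There is $c>0$ such that, for every $p\in[0.6,0.9]$ and every grid $0=s_0<\dots<s_K$, Euler with the exact denoisers of $P_p$ satisfies*

$$\Pr(X>0)\ge p+c/M. \tag{14}$$

*Consequently, for the target $P=P_{3/4}$:*

*(i) Unweighted Euler has $W_2^2(\mathcal L(X),P)\ge c/M$ on every grid.*

*(ii) If training on $Q=P_p$ gives Euler target error at most $\varepsilon$, then the exact flow of the same score has squared target error $W_2^2(Q,P)\ge4(c/M-\varepsilon^2)$.*

With the weights of Corollary 2(i), Euler's target error here is $\exp(-\Omega(M^{1/4}))$. The flow it discretizes has target error $\Omega(M^{-1/2})$. By the triangle inequality, any solver that tracks this flow to $o(M^{-1/2})$ loses to Euler by a superpolynomial factor. The vanishing relative advantage in Anonymous (2027) therefore depends on holding the field fixed as $M$ grows.

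### 4.4 Why the iteration contracts

The log-ratio $\log R^f(v)$ is a sum of local defects along the trajectory that ends at $v$. Up to powers of $L$, each defect has size $\eta^2+\eta\xi$. The same holds for its derivatives in the state and the weights.

Changing the weights also moves the trajectory. Forward in time, this displacement can be strongly amplified. We instead hold the endpoint $v$ fixed and run backward. Since $\nabla m_s=s\Sigma_s\succeq0$, the inverse of an exact-denoiser Euler step is nonexpansive for every data law. Displacements then add up without amplification, and the sum of the defects has a small Lipschitz constant in $f$.

## 5 LIMITATIONS AND CONCLUSION

Conditions (A1) and (A2) are uniform bounds near the noised data. A small $L_2$ training loss does not imply them, and we do not verify them for any network or optimizer. The iteration moves work from sampling to training, and its Monte Carlo updates cost polynomially in $1/\varepsilon$. If $P$ is an empirical law, the theorems concern fidelity to that law rather than generalization.

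The powers of $d$ and of the logarithms are not claimed to be optimal. Theorem 3 is nonconstructive, and on coarse grids its weights may be very uneven. Its exactness uses a posterior draw, whereas Theorems 1 and 4 concern the ordinary deterministic output. No experiments are reported.

Within this scope, bias–discretization cancellation is available for every bounded target. Polylogarithmic numerical and score accuracy suffice for high target accuracy once the training weights are matched to the sampler.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been independently or formally verified.

## A Conventions and Posterior Estimates

Fix $Q,s,u$ and write $\mathbb E_\pi$ for expectation over $y\sim\pi^Q_{s,u}$. Put $\zeta=u-sy$ and $\bar\zeta=\mathbb E_\pi\zeta$. Since $\pi(\mathrm dy)=e^{\Lambda-|\zeta|^2/2}Q(\mathrm dy)$, we have $\mathbb E_\pi e^{|\zeta|^2/2}=e^\Lambda$. Jensen's inequality gives

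$$\mathbb E_\pi e^{t|\zeta|^2/2}\le e^{t\Lambda}\quad(0\le t\le1),\qquad |\bar\zeta|^2+s^2\operatorname{tr}\Sigma=\mathbb E_\pi|\zeta|^2\le2\Lambda. \tag{15}$$

Differentiation gives

$$\nabla\Lambda=\bar\zeta,\qquad\nabla^2\Lambda=I-s^2\Sigma,\qquad\nabla m=s\Sigma. \tag{16}$$

From $|y-m|\le2$ and $s(y-m)=\bar\zeta-\zeta$,

$$(1+s)|y-m|\le2+|\zeta|+\sqrt{2\Lambda}. \tag{17}$$

Also $|\Lambda_s^{Q_f}-\Lambda_s^P|\le2$ for $f\in\mathcal F$, and $L\ge\max\{d,18\}$.

**Lemma 6** (Tail bound)**.** *For every $Q$ on $\mathcal S$ and $s\le s_K$, we have $q_s^Q(\Lambda_s^Q>L)\le e^{-1-2T}/M$.*

*Proof.* Let $p(Y)$ be the $Q$-mass of the partition cell containing $Y$. Restricting the integral in Equation 3 to that cell gives

$$\Lambda_s^Q(sY+Z)\le\log(1/p(Y))+|Z|^2+1.$$

We have $\mathbb E[1/p(Y)]\le N$ and $\mathbb Ee^{|Z|^2/4}=2^{d/2}$. Hence $\mathbb Ee^{\Lambda/4}\le\exp\{(1+\log N+2d)/4\}$. Markov's inequality and Equation 6 finish the proof. □

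## B Proof of Theorem 1

Below, $C$ and $c$ denote universal constants independent of $C_0$.

### B.1 Localization and the local defect

Choose a smooth $\chi$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. By Equations 15 and 16, $\chi_k=\chi(\Lambda^P_{s_k}/L)$ and its first two derivatives are bounded by $C$.

Replace $r_k^f$ by $\chi_kr_k^f$, extended by zero. The new residual satisfies (A1), and (A2) when assumed, on all of $\mathbb R^d$ with $C\xi$ in place of $\xi$. Within $\Omega_k$ this is the product rule. If one point in (A2) lies outside $\Omega_k$, use that $\chi_k$ and $\nabla\chi_k$ are Lipschitz and vanish there. We keep the notation $r,\xi,U_k$ for this localized sampler. It has the same surviving trajectories as the original sampler.

Put $\alpha=\eta L^2+\xi L$. For large $C_0$, the hypothesis $\beta\le1/2$ gives $K\ge T$, and therefore

$$K\eta\le2T,\qquad T\alpha\le C\beta/C_0. \tag{18}$$

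By taking $C_0$ large, we may assume that $T\alpha$, $\eta L$ and $T\xi$ are below any fixed universal constant.

Fix $f$, and abbreviate $\Lambda_k=\Lambda^{Q_f}_{s_k}$ and $q_k=q^{Q_f}_{s_k}$. With $s=s_k$, the Euler step is

$$\Psi_k(u)=u+\eta[(1+s)m(u)+r(u)],\qquad\nabla\Psi_k=I+\eta J,\qquad J=s(1+s)\Sigma+\nabla r.$$

Since $\Sigma\succeq0$,

$$\langle\Psi_k(u)-\Psi_k(v),u-v\rangle\ge(1-\eta\xi)|u-v|^2. \tag{19}$$

Thus $\Psi_k$ is a $C^1$ diffeomorphism of $\mathbb R^d$, and $\log\det\nabla\Psi_k\ge-2d\eta\xi$.

Let $\widehat q_k$ be the density of $U_k$, and put $\ell_k=\log(\widehat q_k/q_k)$. Then $\ell_0=0$, and a change of variables gives

$$\ell_{k+1}(\Psi_ku)-\ell_k(u)=e_k(u):=\Lambda_{k+1}(\Psi_ku)-\Lambda_k(u)-\log\det\nabla\Psi_k(u). \tag{20}$$

Set $w=(1+s)(y-m)-r$, so that $\Psi_ku-s_{k+1}y=\zeta-\eta w$. With $G_\tau=\tau\langle\zeta,w\rangle-\tau^2|w|^2/2$, we obtain

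$$\Lambda_{k+1}(\Psi_ku)-\Lambda_k(u)=-\log\mathbb E_\pi e^{G_\eta}. \tag{21}$$

Equation 17 gives $|G_\eta|\le C\eta(1+\Lambda_k+|\zeta|^2)$. Bound $\log\mathbb E_\pi e^{G_\eta}$ above using Equation 15, and below by $\mathbb E_\pi G_\eta$. For every $u$, this yields

$$|\Lambda_{k+1}(\Psi_ku)-\Lambda_k(u)|\le C\eta(1+\Lambda_k(u))\le\tfrac18(1+\Lambda_k(u)). \tag{22}$$

**Lemma 7** (One step)**.** *If $\Lambda_k(u)\le8L$, then $|e_k(u)|\le C\eta\alpha$.*

*Assume also (A2). Let $f_t=f+t(g-f)$ with $f,g\in\mathcal F$, and let $u_t$ be a Lipschitz path with $\Lambda_k^{f_t}(u_t)\le8L$ for $t\in[0,1]$. Then $t\mapsto e_k^{f_t}(u_t)$ is Lipschitz, and almost everywhere*

$$\Big|\frac{\mathrm d}{\mathrm dt}e_k^{f_t}(u_t)\Big|\le C\eta\alpha\,b,\qquad b:=\|g-f\|_\infty+\sqrt L\,|\dot u_t|.$$

*Proof.* We have $e_k(u)=\mathcal E(\eta)$, where

$$\mathcal E(\tau)=-\log\mathbb E_\pi e^{G_\tau}-\operatorname{tr}\log(I+\tau J).$$

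Because $\mathbb E_\pi\langle\zeta,y-m\rangle=-s\operatorname{tr}\Sigma$, the exact denoiser drops out at first order:

$$\mathcal E(0)=0,\qquad\mathcal E'(0)=\langle\bar\zeta,r\rangle-\operatorname{tr}\nabla r. \tag{23}$$

Let $V=1+|\zeta|^2/L$, and let $\|\cdot\|_*$ be the nuclear norm. Equations 15 and 17 give

$$\mathbb E_\pi e^{V/2}\le C,\qquad|\zeta|^2+|w|^2+(1+s)^2|y-m|^2\le CLV,\qquad\|J\|_*\le CL.$$

Take complex $\tau$ with $|\tau|\le c/L$, for $c$ small. Then $|G_\tau|\le CcV\le V/8$. Using $|e^z-1|\le|z|e^{|z|}$, we get $|\mathbb E_\pi e^{G_\tau}-1|\le1/2$. Also $\|\tau J\|_*\le1/2$. Hence $\mathcal E$ is holomorphic and bounded by $C$ on this disc. Cauchy's estimates give

$$|\mathcal E(\eta)-\eta\mathcal E'(0)|\le C\eta^2L^2.$$

Since $|\mathcal E'(0)|\le C\xi L$, the first claim follows.

For the second, (A2) makes $r$ and $\nabla r$ Lipschitz along the path, with derivatives at most $\xi b$. All other terms depend smoothly on $(t,u_t)$. Posterior expectations satisfy

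$$\frac{\mathrm d}{\mathrm dt}\mathbb E_\pi F=\mathbb E_\pi\dot F+\operatorname{Cov}_\pi(F,\psi),\qquad\psi=g-f-\langle\zeta,\dot u\rangle,\qquad|\psi|\le b\sqrt V.$$

Apply this to the mean and covariance of $y$. The moment bounds above give

$$|\dot w|+\Big|\frac{\mathrm d\bar\zeta}{\mathrm dt}\Big|\le C\sqrt L\,b,\qquad\|\dot J\|_*\le CLb,\qquad|\dot G_\tau|\le Cb\sqrt V,$$

the last on the same disc. Therefore

$$\dot{\mathcal E}(\tau)=-\frac{\mathbb E_\pi[\dot G_\tau e^{G_\tau}]+\operatorname{Cov}_\pi(e^{G_\tau},\psi)}{\mathbb E_\pi e^{G_\tau}}-\tau\operatorname{tr}\big[(I+\tau J)^{-1}\dot J\big]$$

is holomorphic there and bounded by $Cb$. It vanishes at $\tau=0$. By Equation 23, its $\tau$-derivative at zero is at most $C\xi Lb$ in absolute value. Cauchy's estimates now give $|\dot{\mathcal E}(\eta)|\le C(\eta\xi L+\eta^2L^2)b$. □

### B.2 Backward trajectories

**Lemma 8** (Pointwise ratio)**.** *Suppose $\Lambda_j(v)\le4L$. Set $u_j=v$ and $u_k=\Psi_k^{-1}(u_{k+1})$ for $k<j$. Then $\Lambda_k(u_k)\le\Lambda_j(v)+1$ for all $k\le j$, and $|\ell_j(v)|\le\beta$.*

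*Proof.* We use backward induction. If $\Lambda_{k+1}(u_{k+1})\le4L+1$, then Equation 22 gives $\Lambda_k(u_k)\le8L$. Lemma 7 and Equation 20 then give

$$\Lambda_k(u_k)\le\Lambda_{k+1}(u_{k+1})+2d\eta\xi+C\eta\alpha\le\Lambda_{k+1}(u_{k+1})+C\eta\alpha.$$

The accumulated increase is at most $CT\alpha\le1$, which closes the induction. Summing Equation 20 yields $|\ell_j(v)|\le CT\alpha\le\beta$. □

For $v\in\mathcal G$ we have $\Lambda_K(v)\le2L+2$. Its backward trajectory therefore satisfies $\Lambda^P_{s_k}(u_k)\le2L+5\le3L$, so it survives. Hence $\widehat q^f=\widehat q_K$ on $\mathcal G$, and

$$\log R^f=\ell_K^f\,\mathbf 1_{\mathcal G},\qquad\|\mathcal Tf\|_\infty\le\beta. \tag{24}$$

**Lemma 9** (Dependence on the weights)**.** *Under (A2), $|\ell_K^f(v)-\ell_K^g(v)|\le\kappa\|f-g\|_\infty$ for all $v\in\mathcal G$ and $f,g\in\mathcal F$.*

*Proof.* Put $a=\|g-f\|_\infty$. Let $u_k(t)$ be the backward trajectory from $v$ for $f_t=f+t(g-f)$. Lemma 8 applies at every $t$. By Equation 19,

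$$(1-\eta\xi)|u_k(t')-u_k(t)|\le|u_{k+1}(t')-u_{k+1}(t)|+\big|\Psi_k^{f_{t'}}(u_k(t))-\Psi_k^{f_t}(u_k(t))\big|.$$

At the fixed point $u_k(t)$, every weight in $\mathcal F$ has $\Lambda_k\le4L$. Equations 15 and 17 thus give

$$(1+s_k)|\partial_tm|=(1+s_k)|\operatorname{Cov}_\pi(y,g-f)|\le C\sqrt L\,a.$$

Together with (A2), this bounds the last term by $C\eta\sqrt L\,a\,|t'-t|$.

The endpoint $u_K(t)=v$ is constant, and $(1-\eta\xi)^{-K}\le C$. Each $u_k$ is therefore Lipschitz, with $|\dot u_k|\le CT\sqrt L\,a$. Lemma 7 applies with $b\le CTLa$. Summing over $k$,

$$|\partial_t\ell_K^{f_t}(v)|\le CT\alpha\cdot TLa\le\kappa a.\qquad\square$$

### B.3 Approximate fixed points are on target

**Lemma 10.** *For every $f\in\mathcal F$,*

$$W_2(\widehat P_f,P)\le4\sqrt L\,e^{-T}+3\|f-\mathcal Tf\|_\infty^{1/2}.$$

*Proof.* Let $\mathcal A$ be the event that $\Lambda_k(U_k)\le L$ for every $k\le K$. If the first violation occurs at $j\ge1$, Equation 22 gives $L<\Lambda_j(U_j)\le4L$. On that set, $\widehat q_j\le e\,q_j$ by Lemma 8. Also $\widehat q_0=q_0$. Lemma 6 and a union bound give

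$$\Pr(\mathcal A^c)\le e^{-2T}.$$

Draw $Y\sim\pi^{Q_f}_{s_K,U_K}$ and call its law $S$. Let $X$ be the output of the original sampler from the same $U_0$. On $\mathcal A$ the original and localized samplers agree, and $\operatorname{tr}\Sigma\le2L/s_K^2\le8Le^{-2T}$. Off $\mathcal A$ we have $|X-Y|\le2$. Since $\Pi$ is nonexpansive and fixes $Y$,

$$W_2^2(\widehat P_f,S)\le(8L+\xi^2+4)e^{-2T}\le9Le^{-2T}. \tag{25}$$

Bayes' formula gives

$$S(\mathrm dy)=\mathbb E\big[e^{\ell_K(s_Ky+Z)}\big]\,Q_f(\mathrm dy).$$

Put $\widetilde S=e^{-\mathcal Tf}Q_f$. By Equation 24 and the inclusion $\{\Lambda_K\le L\}\subset\mathcal G$,

$$\|S-\widetilde S\|_1\le\widehat q_K(\mathcal G^c)+q_K(\mathcal G^c)\le2e^{-2T}.$$

The normalization $\bar S$ of $\widetilde S$ therefore has $\mathrm{TV}(S,\bar S)\le2e^{-2T}$.

Let $\rho=\|f-\mathcal Tf\|_\infty$. Since $\bar S\propto e^{f-\mathcal Tf}P$, we have $\mathrm d\bar S/\mathrm dP\ge e^{-2\rho}$, and so $\mathrm{TV}(\bar S,P)\le2\rho$. On the unit ball $W_2^2\le4\,\mathrm{TV}$. Hence $W_2(S,P)\le3e^{-T}+3\sqrt\rho$. Combine this with Equation 25. □

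### B.4 Completion of the proof

*Part (i).* The function $e^{-\mathcal Tf}$ is a Gaussian smoothing of a function with values in $[e^{-1},e]$. So $\mathcal T(\mathcal F)$ is an equi-Lipschitz subset of $\mathcal F$, and it is relatively compact.

If $f_n\to f$, then (A1) makes the step maps converge locally in $C^1$. Equation 19 makes their inverses converge as well. Thus $R^{f_n}\to R^f$ pointwise and boundedly. These functions equal $1$ outside the compact set $\mathcal G$, so $\mathcal Tf_n\to\mathcal Tf$ uniformly.

Schauder's theorem says that a continuous self-map of a nonempty closed convex subset of a Banach space, with relatively compact image, has a fixed point. Apply it, and then use Equation 24 and Lemma 10.

*Part (ii).* Lemma 9 and Equation 24 give $\|\mathcal Tf-\mathcal Tg\|_\infty\le\kappa\|f-g\|_\infty$. Each iterate has norm at most $\beta+\delta\le1$. The quantities $\rho_j=\|f_j-\mathcal Tf_j\|_\infty$ satisfy

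$$\rho_0\le\beta,\qquad\rho_{j+1}\le\delta+\kappa(\rho_j+\delta).$$

Thus $\rho_j\le\beta\kappa^j+3\delta$, and Lemma 10 gives Equation 10. □

*Proof of Corollary 2.* Take $T=C_1\log(2d/\varepsilon)$ and $K=\lceil C_2(dT^2)^i\rceil$, with $i=2$ for part (i) and $i=3$ for part (ii). Then $L\le C(1+\log C_2)\,dT$.

First choose $C_2$ so that $C_0(TL)^i/K\le0.002$. Next choose $C_1$ so that $4\sqrt Le^{-T}\le\varepsilon/2$. Finally choose $c$ so that $C_0(TL)^{i-1}\xi\le0.002$. Then $\beta\le0.004$, and in part (ii) also $\kappa\le0.004$. The weights lie in $[e^{-2\beta},e^{2\beta}]\subset[0.99,1.01]$. Apply Theorem 1 with $\delta=0$. □

## C Proof of Theorem 3

Give the set $\mathcal P(\mathcal S)$ of laws on $\mathcal S$ the weak topology, in which it is compact and metrizable. At each noise level, the denoiser is jointly continuous in $(Q,u)$ and bounded by $1$. For fixed Gaussian inputs, $U$ is therefore continuous in $Q$. Moreover, $|U|$ is at most a constant plus the norm of a Gaussian vector, uniformly in $Q$.

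With $\Gamma(u,y)=e^{s\langle u,y\rangle-s^2|y|^2/2}$, define

$$w_Q(y)=\int\frac{\Gamma(u,y)}{\int\Gamma(u,y')\,Q(\mathrm dy')}\,\nu_Q(\mathrm du).$$

The posterior draw has law $w_QQ$. The integrand is positive, jointly continuous in $(u,y,Q)$, and at most $e^{2s|u|+s^2/2}$. By dominated convergence over the Gaussian inputs, $(Q,y)\mapsto w_Q(y)$ is continuous and positive on the compact set $\mathcal P(\mathcal S)\times\mathcal S$. Hence

$$Q\longmapsto\frac{w_Q^{-1}P}{\int w_Q^{-1}\,\mathrm dP}$$

is a continuous self-map of $\mathcal P(\mathcal S)$.

The Schauder–Tychonoff theorem gives a fixed point for every continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space. At such a point, $w_QQ$ is a multiple of $P$. Both are probability measures, so they are equal. This proves Equation 11.

The same posterior kernel maps $q_s^Q$ to $Q$ and $\nu_Q$ to $P$, which gives the total variation bound. The coupling $(X,Y)$ gives Equation 12. If $U=U'+\omega Z$ with $Z$ independent of $U'$, Gaussian integration by parts yields

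$$\mathbb E\operatorname{tr}\Sigma_s^Q(U)=\frac1s\,\mathbb E\operatorname{div}m_s^Q(U)=\frac{\mathbb E\langle Z,m_s^Q(U)\rangle}{\omega s}\le\frac{\sqrt d}{\omega s}.\qquad\square$$

## D Proof of Theorem 4

We bound the right side of Equation 12 for every $Q$ on the unit ball. Along a trajectory, write $\Lambda_k=\Lambda^Q_{s_k}(U_k)$, $\Sigma_k=\Sigma^Q_{s_k}(U_k)$ and $a_k=h_ks_k\operatorname{tr}\Sigma_k$.

**Total expansion is limited by volume.** The map $F:U_0\mapsto U_K$ is a diffeomorphism with $|F(z)-z|\le s_K$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$,

$$\log\det\nabla F\ge\sum_{k<K}\log(1+a_k).$$

Let $R^2=2d+8T$, so that $\Pr(|U_0|>R)\le2^{d/2}e^{-R^2/4}\le e^{-2T}$. A ball of radius $t$ has volume at most $(2\pi et^2/d)^{d/2}$, and $(R+s_K)^2/d\le5e^{2T}$. The image under $F$ of the ball of radius $R$ lies in the ball of radius $R+s_K$. Therefore

$$\mathbb E\big[\det\nabla F(U_0)\,\mathbf 1_{|U_0|\le R}\big]\le(5e^{1+2T})^{d/2}\le e^{3dT}.$$

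By Markov's inequality, with probability at least $1-2e^{-2T}$,

$$|U_0|\le R,\qquad\sum_{k<K}\log(1+a_k)\le5dT. \tag{26}$$

**Leaving the data costs expansion.** Assume Equation 26. Let $k_0$ be the first index with $s_{k_0}\ge1$. Then $s_{k_0}\le3$, so $\Lambda_{k_0}\le(R+6)^2/2\le46dT$.

For $k\ge k_0$ we have $h_k\le2\eta s_k$. Apply Jensen's inequality to the identity in Equation 21 with $r=0$, and use Equation 15. This gives

$$\Lambda_{k+1}-\Lambda_k\le(h_ks_k+h_k^2/2)\operatorname{tr}\Sigma_k\le2a_k,\qquad a_k\le4\eta\Lambda_k.$$

Define

$$\Theta(x)=\int_0^x\frac{\log(1+4\eta t)}{4\eta t}\,\mathrm dt.$$

Since $\log(1+a)/a$ is positive and decreasing, $\Theta$ is increasing and concave, and

$$\Theta(\Lambda_{k+1})-\Theta(\Lambda_k)\le2a_k\Theta'(\Lambda_k)\le2\log(1+a_k).$$

Using $\Theta(x)\le x$, we obtain $\Theta(\Lambda_K)\le56dT$. On the other hand, $\Theta(x)\ge\log^2(1+4\eta x)/(8\eta)$ and $T/K\le\eta\le2T/K$. Hence

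$$\Lambda_K\le\frac K{4T}\,e^{30T\sqrt{d/K}}.$$

Equation 15 gives $\operatorname{tr}\Sigma_K\le8\Lambda_Ke^{-2T}$. When Equation 26 fails, use $\operatorname{tr}\Sigma_K\le1$. Altogether,

$$\mathbb E\operatorname{tr}\Sigma_K\le4(K/T)\,e^{-2T+30T\sqrt{d/K}}.$$

This proves Equation 13. The dyadic case is $T=K\log2$. □

## E Proof of Proposition 5

**The boundary trajectory is concave.** Put $\theta=\frac12\log\frac p{1-p}>0$, so that $m_s(u)=\tanh(su+\theta)$. Let $u_\star(s)$ be the $(1-p)$-quantile of $q_s$. A one-dimensional flow preserves quantiles, so $u_\star'=\tanh v$, where $v=su_\star+\theta$.

With $\Phi$ the standard normal distribution function, the quantile equation reads

$$p\,\Phi(u_\star-s)=(1-p)\,\Phi(-u_\star-s).$$

Thus $u_\star<0$. Since $(\log\Phi)'(x)>-x$,

$$2\theta=\int_{-s-|u_\star|}^{-s+|u_\star|}(\log\Phi)'(x)\,\mathrm dx>2s|u_\star|.$$

Hence $0<v\le\theta$. Differentiating twice gives

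$$v''=2\tanh v+s\operatorname{sech}^2(v)\,v'.$$

If $v'\ge0$ at some point, then $v'$ is positive and increasing afterward. This contradicts $v\le\theta$. So $v'<0$ and $u_\star''<0$ everywhere. By compactness, there is $c_1>0$ such that $u_\star''\le-c_1$ and $v\ge c_1$ for $s\in[0,1]$ and $p\in[0.6,0.9]$.

**Euler crosses the boundary.** Let $g_k=U_k-u_\star(s_k)$. Then

$$g_{k+1}=g_k+h_k\big[m_{s_k}(U_k)-m_{s_k}(u_\star(s_k))\big]+o_k,$$

where $o_k=u_\star(s_k)+h_ku_\star'(s_k)-u_\star(s_{k+1})\ge0$ by concavity. Once $g_k\ge0$, it stays nonnegative, and then $X\ge\tanh v(s_K)>0$.

Take $\delta=c_1/(12eM)$ and $U_0\ge u_\star(0)-\delta$. We show that $X>0$. It remains to treat the case where $g_k<0$ for all $k$. Let $j$ be the last index with $s_j\le1$. For $k\le j$ the denoiser is 1-Lipschitz, and for $k<j$ we have $o_k\ge c_1h_k^2/2$. Therefore

$$0<|g_j|\le e\delta-\frac{c_1}2\sum_{k<j}h_k^2.$$

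There are three cases.

- If $s_j\ge1/2$, the sum is at least $1/(4M)$, which is a contradiction.
- If $s_j<1/2$ and $j<K$, then $h_j>1/2$. Concavity gives $o_j\ge c_1h_j/4$. Thus $g_{j+1}\ge h_j(c_1/4-3e\delta)\ge0$, again a contradiction.
- If $s_j<1/2$ and $j=K$, then $X\ge\tanh(c_1-e\delta)>0$.

We have $\Pr(U_0\ge u_\star(0))=p$, and the Gaussian density near $u_\star(0)$ is bounded below uniformly in $p$. This proves Equation 14.

In any coupling of $X$ with $P_{3/4}$, positive mass in excess of $3/4$ must move to $-1$, at cost at least $1$. Hence

$$W_2^2(\mathcal L(X),P_{3/4})\ge p-\tfrac34+c/M.$$

Taking $p=3/4$ gives part (i). Part (ii) follows from $W_2^2(P_p,P_{3/4})=4|p-3/4|$. □
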